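# Conformism under Rational Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bala and Goyal showed that two equally good technologies can coexist forever in a society of loosely linked groups, if agents learn from their neighbors' payoffs but infer nothing from their choices. Agreement theorems do not say whether this survives full Bayesian inference, because they make an exception for indifference.

We show that, in the same Bernoulli model, it does not. If society is commonly known to consist of internally complete groups whose boundary members all observe one another, then myopic Bayesian agents adopt one of two high-quality technologies with probability 1, for all group sizes and nondegenerate priors. Two groups with opposed priors and a fixed number of links nevertheless stay divided for a time exponential in their size. They can stay divided forever if each slightly doubts that the other observes it. For forward-looking agents we rule out a permanent split between two groups that are commonly known to be linked. On any connected undirected network, we rule out perpetual disagreement when agents share a prior and payoffs are sufficiently noisy.

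Key Words: Bayesian social learning, agreement, conformism/diversity, networks, bandits.

JEL Classification: C73, D83, D85, O33.

## 1 Introduction

Someone who watches a neighbor use an unfamiliar technology learns how well it worked. She also learns that the neighbor, who has other sources of information, thought it worth using. Bala and Goyal (1998b) study "boundedly Bayesian" agents, who use the first fact and ignore the second. They find that two high-quality technologies can coexist forever in two groups with few links between them, whereas a fully integrated society settles on one. They set fully rational inference aside as too difficult. We take it up and ask:

- Is lasting diversity a property of the network, or does it disappear once agents understand why their neighbors act as they do?

Existing agreement theorems do not answer this question. They say that neighbors can differ in the long run only over actions between which they become indifferent (Gale and Kariv, 2003; Rosenberg, Solan and Vieille, 2009). When the technologies are equally good, indifference is exactly what the agents who observe both will reach.

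Our main result reverses the conclusion of Bala and Goyal. In the societies they study, and in their analogues with any number of groups of any sizes, myopic agents who make full Bayesian inferences conform with probability 1 (Proposition 2.1). One mutual link between two arbitrarily large groups is enough.

Three further results show the reach and the limits of this conclusion. No equilibrium with forward-looking agents supports a permanent split between the two groups. Yet with myopic agents, opposed priors and a fixed number of links, the initial split lasts for a time exponential in the group size (Proposition 2.2). On any connected undirected network with a common prior, we bound the frequency of disagreement in every equilibrium. For sufficiently noisy payoffs the bound excludes perpetual disagreement, and it gives conformism for myopic agents on trees (Proposition 2.3). Finally, a permanent split between myopic groups with opposed priors becomes possible again if each assigns any positive probability to being unobserved by the other (Proposition 2.4).

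These results bear on the regional differences in medical practice that motivated Bala and Goyal. In their two-group society, very long-lived differences are consistent with full rationality. Permanent differences need something besides sparse links, such as limited inference or doubt about who is watching whom.

The technical difficulty is that an agent's choice depends only on the relative likelihood of the two states in which the technologies differ. When they are equally good, both states are false, and prolonged disagreement is exponentially unlikely under each. Convergence of beliefs therefore says nothing about choices. Our main tool is a pathwise inequality for random walks confined to moving intervals (Lemma 4.2). It shows that the actual private evidence repeatedly becomes plausible under these false hypotheses.

The closest earlier work concerns bandit players who see each other's actions. Aoyagi (1998) proves that they settle on the same arm when the arms differ by a fixed margin. Brânzei and Peres (2021) prove this for two players and one risky arm when a tie has prior probability zero. We treat the tie itself. The idea that continued disagreement is informative goes back to Aumann (1976) and Geanakoplos and Polemarchakis (1982). Harel, Mossel, Strack and Tamuz (2021) and Huang, Strack and Tamuz (2024) study rational agents with repeated signals when one action is strictly best. Our proof of Proposition 2.3 adds an exponential weight to familiar imitation and improvement arguments (Bala and Goyal, 1998a; Gale and Kariv, 2003; Banerjee and Fudenberg, 2004). On trees it uses the factorization of Kanoria and Tamuz (2013).

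## 2 The Model and Results

Payoffs and observations are as in Bala and Goyal (1998b). Each of two actions, $x_1$ and $x_2$, is either High or Low. A High action succeeds (pays 1) with probability $\pi\in(1/2,1)$ and a Low action with probability $1-\pi$, independently across trials. A failure pays 0. Put

$$\sigma=2\pi-1,\qquad \lambda=\log\frac{\pi}{1-\pi},\qquad \gamma=2\sqrt{\pi(1-\pi)}<1 .$$

The society $N$ has $n$ agents. Agent $i$ regards the two qualities as independent, and High with probabilities $\mu_i,\nu_i\in(0,1)$. In each period $t=1,2,\ldots$ all agents choose simultaneously. Agent $i$ then sees the actions and payoffs of her neighbors $N(i)$, who include herself. Except in Proposition 2.4, observation is mutual, the society is connected, and the network is common knowledge. Priors and decision rules are always common knowledge.

Write $a_{i,t}=+1$ if $i$ chooses $x_1$ in period $t$, and $a_{i,t}=-1$ otherwise. Her *signal* $s_{i,t}$ equals $a_{i,t}$ after a success and $-a_{i,t}$ after a failure. Let $P^+$, $P^-$ and $P$ denote probabilities in the states $(H,L)$, $(L,H)$ and $(H,H)$. Under $P^\pm$ the signals are independent with mean $\pm\sigma$, whatever is chosen. Under $P$ each signal agrees with the chosen action with probability $\pi$.

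Let $L_{i,t}$ be the log-likelihood ratio, $P^+$ against $P^-$, of everything $i$ has seen before period $t$, *including her neighbors' choices*. The expected payoff advantage of $x_1$ has the sign of $L_{i,t}-\tau_i$, where

$$\tau_i=\log\frac{(1-\mu_i)\nu_i}{\mu_i(1-\nu_i)} .$$

A *myopic* agent chooses $x_1$ if $L_{i,t}>\tau_i$ and $x_2$ if $L_{i,t}<\tau_i$. In a tie she takes a fixed action, which may depend on her identity. A boundedly Bayesian agent replaces $L_{i,t}$ by $\lambda$ times the sum of the signals she has seen.

By an *equilibrium with discount factor* $\delta$ we mean myopic play if $\delta=0$. If $0<\delta<1$, we mean any Nash equilibrium, possibly mixed, of the game in which agents maximize expected discounted payoffs.

When the qualities differ, an agent's own signals suffice to lead her to the better action. We therefore assume throughout that the true state is $(H,H)$. The first definition follows Bala and Goyal.

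**Definition 2.1** *Social conformism obtains if, almost surely, there is an action that all agents choose in all sufficiently late periods. Strong coexistence obtains if, with positive probability, some two agents choose differently in every period.*

**Definition 2.2** *A society is segmented if it is partitioned into groups $N_1,\ldots,N_m$, with nonempty boundaries $B_j\subset N_j$, such that two agents are neighbors exactly when they belong to the same group or both belong to $B=\bigcup_jB_j$. The interior of group $j$ is $I_j=N_j\setminus B_j$.*

The *two-group society* of Bala and Goyal has $m=2$, $|N_j|=k+1$ and $|B_j|=\eta$. We call priors *opposed* if each group has its own common prior, with $\tau_i<0$ in $N_1$ and $\tau_i>0$ in $N_2$. For boundedly Bayesian agents with opposed priors, they obtain strong coexistence when $k-\eta+1>\eta/\sigma$, and conformism when $\eta=k+1$. Under full inference this distinction disappears.

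**Proposition 2.1** *Suppose that the society is segmented and agents are myopic. Then social conformism obtains, for every $\pi\in(1/2,1)$ and all priors in $(0,1)^2$.*

For intuition, take two groups with boundary agents $\alpha$ and $\beta$ who disagree. By persisting, $\beta$ reveals that her group's evidence outweighs what she has inferred about the other group. If $\alpha$ also persists, she reveals that her evidence outweighs this in turn. Each round raises the amount of evidence needed to hold out, and eventually it rises faster than evidence accumulates.

This reasoning concerns a disagreement that never changes form. The proof must also exclude disagreements in which agents keep exchanging positions. It shows that the boundary is unanimous infinitely often, and that each such occasion has a fixed chance of becoming permanent and spreading to everyone.

The process can be very slow. Say that the two-group society is *split* in a period if all of $N_1$ choose $x_1$ and all of $N_2$ choose $x_2$.

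**Proposition 2.2** *Consider the two-group society with $\eta\le k$.*

*(a) For all priors and every equilibrium with $\delta\in[0,1)$, the probability that the society is split in all sufficiently late periods is zero.*

*(b) Fix $\pi$, $\eta$ and opposed priors, and let agents be myopic. Let $T$ be the first period in which the society is not split. There are constants $0<c<C$ such that $P(e^{ck}\le T\le e^{Ck})\to1$ as $k\to\infty$.*

We next allow an arbitrary network.

**Proposition 2.3** *Suppose that agents share a prior. In every equilibrium with $\delta\in[0,1)$, any two neighbors $i$ and $j$ satisfy*

$$\limsup_{t\to\infty}\frac1t\,\#\{r\le t:a_{i,r}\ne a_{j,r}\}\le\frac{n\sigma}{1-\delta}\qquad\text{almost surely.}$$

*If $n(n-1)\sigma<1-\delta$, the whole society is almost surely unanimous in a positive fraction of periods, so strong coexistence fails. If, in addition, the network is a tree and agents are myopic, social conformism obtains.*

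The idea is that, when qualities differ, each period of disagreement reduces the log-probability of a history by an amount of order $(1-\delta)\sigma$. The payoff data distinguish $(H,H)$ from those states only at a rate of order $n\sigma^2$ per period.

Noise alone does not produce conformism. Place four boundedly Bayesian agents with $\tau_i=0$ on a line, and let the left pair break ties toward $x_1$ and the right pair toward $x_2$. While they keep these actions, each agent's sum of observed signals drifts toward her own action. For every $\pi$, they therefore keep them forever with positive probability.

The escalation behind Proposition 2.1 requires each side to know that its persistence is seen. To show this, modify the two-group society as follows. Each group is *inattentive* with probability $\varepsilon$, independently of the other group and of the state. The members of an inattentive group observe only one another. Agents know the status of their own group but not that of the other.

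**Proposition 2.4** *Let $\eta\le k$ and $\varepsilon\in(0,1)$, and let agents be myopic with opposed priors. Conditional on both groups being attentive, the society is split in every period with positive probability.*

Here the realized network is one to which Proposition 2.1 applies, and all inference is correct. Each side comes to believe that, if its own technology is the better one, the other side is probably not watching.

## 3 Conclusion

In commonly known segmented societies, myopic Bayesian agents cannot sustain diversity between two high-quality technologies. Sparse links can delay conformism for an exponentially long time, and slight doubt about the links can prevent it.

Two questions remain open. We have not proved conformism on every connected network: outside the segmented class, our results need a common prior and noisy payoffs. For forward-looking agents we have excluded permanent splits and bounded the frequency of disagreement, but have not shown that actions converge.

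## 4 Appendix

We begin with three facts. Put $K_0=\max_i|\tau_i|-\log(1-\delta)$.

**(F1)** *In every equilibrium, $a_{i,t}L_{i,t}\ge-K_0$.* Let $p^+$ and $p^-$ be the agent's posterior probabilities of $(H,L)$ and $(L,H)$ at a history of positive probability. Relative to knowing the state, choosing $x_1$ now loses at least $\sigma p^-$, while choosing $x_2$ forever loses $\sigma p^+/(1-\delta)$. So she chooses $x_1$ only if $p^+/p^-=e^{L_{i,t}-\tau_i}\ge1-\delta$. The other case is symmetric. (Compare Lemma 1 of Huang, Strack and Tamuz, 2024.)

**(F2)** *Let $E$ be an event $\{L_{i,t}>\tau\}$ or $\{L_{i,t}\ge\tau\}$, and let $\mathcal A$ be part of $i$'s information before period $t$. Then $P^+(E\mid\mathcal A)\ge P^-(E\mid\mathcal A)$.* Indeed, given $\mathcal A$, the likelihood ratio of $i$'s information is proportional to $e^{L_{i,t}}$, and $E$ is an upper level set of it.

**(F3)** *The probability of a finite history is a product of one factor for each choice, which does not depend on the state, and one factor for each signal.* In particular, the same finite histories are possible in all states.

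Consider a segmented society. Let $G_t$ be the history of actions and signals of $B$ before period $t$, and $L^B_t$ its log-likelihood ratio. Let $X_{j,t}$ be the number of positive signals in $I_j$ before period $t$, and put

$$f^\pm_{j,t}(x)=P^\pm(X_{j,t}=x\mid G_t).$$

The choice factors of $N_j$ involve only the histories of $B$ and $I_j$. By (F3), the interior histories are therefore independent given $G_t$, and so are the period-$t$ action vectors of $B_1,\ldots,B_m$. For $i\in B_j$ we obtain

$$L_{i,t}=L^B_t+\log\frac{f^+_{j,t}(X_{j,t})}{f^-_{j,t}(X_{j,t})}=2\lambda X_{j,t}-b_{j,t},\tag{A.1}$$

where $b_{j,t}$ is a function of $G_t$.

Let $\exp(-h^\pm_{j,t})$ be the probability under $P^\pm$, given $G_t$, of the action vector that $B_j$ actually takes in period $t$. Put $H_t=\sum_j(h^+_{j,t}+h^-_{j,t})$. Conditional independence gives, for $i\in B_j$,

$$L_{i,t+1}=L_{i,t}+\lambda\sum_{l\in N(i)}s_{l,t}+\sum_{j'\ne j}(h^-_{j',t}-h^+_{j',t}).\tag{A.2}$$

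Writing $P^\pm(G_{t+1})$ for the probability of the realized history, it also gives

$$\sum_{r\le t}H_r\le-\log P^+(G_{t+1})-\log P^-(G_{t+1}).\tag{A.3}$$

**Lemma 4.1** *In any equilibrium of a segmented society, suppose that $B$ is not unanimous in period $t$ and that $H_t\le K$. Then $|L^B_t|\le K+K_0$. Moreover, for every $j$ there is an integer $y$ with*

$$\min\{f^+_{j,t}(y),f^-_{j,t}(y)\}\ge\rho:=c\,e^{-3K},$$

*where $c>0$ depends only on $\pi$ and $K_0$.*

**Proof:** Condition on $G_t$, and let $A_j$ be the event that $B_j$ takes its realized action vector. Then $P^\pm(A_j\mid G_t)\ge e^{-K}$. Some such vector contains $+1$. By (F1), it is taken only when that boundary's log-likelihood ratio is at least $-K_0$. Hence

$$e^{L^B_t}P^+(A_j\mid G_t)\ge e^{-K_0}P^-(A_j\mid G_t),$$

and $L^B_t\ge-K-K_0$. A vector containing $-1$ gives the upper bound.

Now fix any $j$. By symmetry, assume that its vector contains $+1$. The function $u=\log(f^+_{j,t}/f^-_{j,t})$ is affine with slope $2\lambda$ on the common support. On $A_j$, (A.1) gives $u(X_{j,t})\ge-K-2K_0$. Also, $f^-_{j,t}$ gives mass at most $e^{-K}/2$ to $\{u>K+\log2\}$. It thus gives mass at least $e^{-K}/2$ to

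$$\{x:-K-2K_0\le u(x)\le K+\log 2\}.$$

This set has at most $1+(K+K_0+1)/\lambda$ points. Let $y$ maximize $f^-_{j,t}$ on it, and use $f^+_{j,t}(y)\ge e^{-K-2K_0}f^-_{j,t}(y)$. $\square$

The next lemma relates this value $y$ to the actual count. List the signals of $I_j$ before period $t$ chronologically, in a fixed order within periods. For $p\in(\pi,1)$ put $\lambda_p=\log(p/(1-p))$ and

$$D^p_{j,t}=\max_{e=\pm1}\ \max_{v\ge0}\ \big[\#\{\text{signals equal to $e$ among the last $v$}\}-pv\big].$$

**Lemma 4.2** *Let agents in a segmented society be myopic. If $z\le X_{j,t}+1-D^p_{j,t}$, then for all integers $y\le x<z$,*

$$f^+_{j,t}(x)\ge f^+_{j,t}(y)\,e^{-(\lambda_p-\lambda)(x-y)}\,\frac{z-x}{z-y}.\tag{A.4}$$

*The mirror statement holds for $P^-$ and the number of negative signals.*

**Proof:** Let $w(x)$ count the signal arrays of $I_j$ that have $x$ positive entries and are consistent with $G_t$. Then $f^\pm_{j,t}(x)\propto w(x)e^{\pm\lambda x}$. Let $F(x)\propto w(x)e^{\lambda_px}$. Call a real number $z$ *valid* for $F$ if $R(x)=F(x)/(z-x)$ is nondecreasing on the integers $x<z$. Validity implies (A.4). If $z$ is valid, so is every $z'<z$, because $(z-x)/(z'-x)$ increases in $x$.

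We follow $F$ through time, writing $X$ for the current actual count, and maintain a valid $z\le X+1$. Initially $F$ is a point mass at $0$ and $z=1$. Up to constant factors, $F$ changes in two ways.

First, when $B_j$ acts, (A.1) shows that $F$ is multiplied by the indicator of an interval containing $X$. This indicator is nondecreasing on the integers below $z$, since they are all at most $X$. So $z$ remains valid.

Second, each new signal replaces $F$ by $F'(x)=pF(x-1)+(1-p)F(x)$. We claim that $z+p$ is valid for $F'$. Put $R'(x)=F'(x)/(z+p-x)$. For $x<z$,

$$F'(x)=p(z-x+1)R(x-1)+(1-p)(z-x)R(x).$$

The two weights are positive and sum to $z+p-x$, so $R(x-1)\le R'(x)\le R(x)$. There is at most one integer $x\in[z,z+p)$, and for it

$$F'(x)\ge p(z-x+1)R(x-1)\ge(z+p-x)R(x-1).$$

Thus $R'(x)\ge R(x-1)\ge R'(x-1)$ for all $x<z+p$, proving the claim.

After each signal we may therefore replace $z$ by $\min\{z+p,X+1\}$, with $X$ updated. Under this recursion, $X+1-z$ is the maximum over $v$ of the number of positive signals among the last $v$, less $pv$. This is at most $D^p_{j,t}$. Reversing all signs gives the mirror statement. $\square$

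**Proof of Proposition 2.1:**

*Step 1: choice of constants.* Take independent uniform variables $U_{i,t}$, $t\in\mathbb Z$, and realize $P$ by setting $s_{i,t}=+1$ exactly when $U_{i,t}\le(1+\sigma a_{i,t})/2$. Then

$$1\{s_{i,t}=+1\}\le1\{U_{i,t}\le\pi\},\qquad 1\{s_{i,t}=-1\}\le1\{U_{i,t}>1-\pi\}.$$

Define $\bar D^p_t$ like $\max_jD^p_{j,t}$, but using these larger indicators and the infinite past. Empty interiors contribute zero. Then $\bar D^p_t\ge D^p_{j,t}$, and $(\bar D^p_t)$ is stationary and ergodic. It is finite almost surely because $p>\pi$.

Fix $q\in(\pi,1)$ and let $\kappa=P(\bar D^q_t\le1/2)$. We have $\kappa>0$. To see this, choose $A_0$ with $P(\bar D^q_t\le A_0)>0$, and an integer $r\ge A_0/(2q-1)$. With positive probability, over the next $2r$ periods each interior's listed variables alternate between $[0,1-\pi]$ and $(\pi,1]$. Both indicator sequences then alternate, and $\bar D^q_{t+2r}\le1/2$.

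Myopic play is determined by the signals, so $P^\pm(G_{t+1})\ge(1-\pi)^{nt}$. Put $K=-6n\log(1-\pi)/\kappa$. By (A.3), the periods with $H_t>K$ have upper density at most $\kappa/3$.

Let $\rho$ be as in Lemma 4.1 and put $J=\lceil4/\rho\rceil$. Choose $p>\pi$ with $e^{-(\lambda_p-\lambda)J}\ge1/2$, and then $A$ with $P(\bar D^p_t>A)\le\kappa/3$. By the ergodic theorem, almost surely infinitely many $t$ satisfy

$$H_t\le K,\qquad\bar D^q_t\le1/2,\qquad\bar D^p_t\le A.\tag{A.5}$$

*Step 2: the actual counts become plausible.* Suppose that (A.5) holds and $B$ is not unanimous in period $t$. Fix $j$, drop the subscripts $j,t$, and take $y$ from Lemma 4.1.

Apply Lemma 4.2 with $p$ and $z=X+1-A$. If $z-y\ge2J$, then $f^+(x)\ge\rho/4$ for $x=y,\ldots,y+J$, and these masses sum to more than 1. Hence $y\ge X-Q$, where $Q=A+2J$. The mirror statement gives $y\le X+Q$.

If $y\le X$, apply the lemma with $q$, $z=X+1/2$ and $x=X$. This gives

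$$f^+(X)\ge\rho_1:=\frac{\rho\, e^{-(\lambda_q-\lambda)Q}}{2Q+1}.$$

If $y\ge X$, the mirror statement gives $f^-(X)\ge\rho_1$. In that case also $f^+(X)/f^-(X)=e^{-2\lambda(y-X)}f^+(y)/f^-(y)\ge\rho e^{-2\lambda Q}$. In both cases $f^+(X)\ge\rho_2:=\rho_1\rho e^{-2\lambda Q}$.

Call $t$ *good* if $|L^B_t|\le K+K_0$ and $f^+_{j,t}(X_{j,t})\ge\rho_2$ for all $j$. This depends only on the history before $t$. We have shown that, almost surely, either $B$ is unanimous infinitely often or infinitely many periods are good.

*Step 3: $B$ is unanimous infinitely often.* Let $t$ be good and $i\in B$. Under $P^+$, the expectation of $e^{-L_{i,t+M}}$ given $G_t$ and $s_{i,t},\ldots,s_{i,t+M-1}$ is $\exp(-L^B_t-\lambda\sum_{r=t}^{t+M-1}s_{i,r})$. By (F1) and Jensen's inequality,

$$P^+(a_{i,t+M}=-1\mid G_t)\le e^{K_0/2}E^+[e^{-L_{i,t+M}/2}\mid G_t]\le e^{K_0+K/2}\gamma^M .$$

Fix $M$ with $ne^{K_0+K/2}\gamma^M<\rho_2^m$. Given $G_t$, the actual vector $(X_{j,t})_j$ has $P^+$-probability at least $\rho_2^m$. So some history with the same $G_t$ and the same counts, followed by some signals in periods $t,\ldots,t+M-1$, makes all of $B$ choose $x_1$ in period $t+M$.

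By (A.1), the actions of $B$ from period $t$ onward depend only on $G_t$, these counts and subsequent signals. The same signals therefore produce unanimity after the actual history. Under $P$ they have conditional probability at least $(1-\pi)^{nM}$.

Let $E$ be the event that $B$ is never unanimous after some fixed date. At every later good period, the conditional probability of $E$ is at most $1-(1-\pi)^{nM}$. By Lévy's zero-one law, this conditional probability tends to 1 almost surely on $E$. Step 2 now implies $P(E)=0$.

*Step 4: unanimity becomes permanent.* Suppose that all of $B$ choose $x_1$ in period $t$; the other case is symmetric. The event that all of $B_j$ choose $x_1$ is an upper level set of their common log-likelihood ratio. By (F2), $h^+_{j,t}\le h^-_{j,t}$. Thus (A.2) gives, for $i\in B$,

$$L_{i,t+1}\ge L_{i,t}+\lambda\sum_{l\in N(i)}s_{l,t}.\tag{A.6}$$

An agent $i\in I_j$ can predict the actions of $I_j$, and her information is part of that of $B_j$. By (F2), she too satisfies (A.6) whenever all of $B_j$ choose $x_1$. Moreover, after seeing those choices she knows that their log-likelihood ratio is at least $-K_0$. Her own ratio, before the new signals are added, is then at least $-K_0$ as well.

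Take an integer $M_0>2K_0/\lambda$. Suppose that all signals in periods $t,\ldots,t+M_0-1$ are positive. Suppose also that, counting from $t+M_0$, no agent's failures ever outnumber her successes. By (A.6) and induction, $B$ chooses $x_1$ forever and everyone does so from $t+M_0$ onward. This event has conditional probability at least $(1-\pi)^{nM_0}(\sigma/\pi)^n$.

By Step 3, the conditional probability that all agents eventually settle on one action is thus bounded away from zero infinitely often, almost surely. Lévy's law completes the proof. $\square$

The lower bound in Proposition 2.2 needs a random walk estimate. We use Hoeffding's (1963) inequality: a sum of $l$ signs, independent or sampled without replacement, exceeds its mean by $y$ with probability at most $e^{-y^2/2l}$, and likewise for shortfalls. We also use Harris's (1960) inequality: two decreasing events in independent variables are nonnegatively correlated.

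**Lemma 4.3** *There is $C=C(\pi)$ such that the following holds for all sufficiently small $\epsilon>0$ and all $d\ge d_0(\epsilon,\pi)$. Let $S_r$ be a random walk from 0 whose steps are sums of $d$ independent signs of mean $\sigma$, and put $\psi_r=\sigma dr-\epsilon d\sqrt r$. Let $t\le e^{\epsilon^2d/16}$, and let $w_0=0,w_1,\ldots,w_t$ satisfy $|w_r-w_{r'}|\le\sqrt{d|r-r'|}$. Then*

$$\Pr\big(S_r\ge\psi_r+w_r\text{ for all }r\le t,\ \ S_t\le\psi_t+w_t+2\big)\ge e^{-C\epsilon^2d}.$$

**Proof:** Constants depend only on $\pi$. By Stirling's formula, a centered sum $Z$ of $l$ such signs, with $l$ large, satisfies

$$\Pr(Z=y)\ge c\,l^{-1/2}e^{-Cy^2/l},\qquad\Pr(Z\le-|y|)\ge c\,e^{-Cy^2/l}\tag{A.7}$$

for $|y|\le cl$. The first bound requires $y$ to lie in the lattice of $Z$. All uses below are in this range when $\epsilon$ is small and $d$ is large.

Put $Z_r=S_r-\sigma dr$, and let $y^*$ be the least lattice value of $Z_t$ that is at least $-\epsilon d\sqrt t+w_t$. The case $t=0$ is trivial and $t=1$ follows from (A.7). For $t\ge2$, let $u$ be the power of two in $(t/4,t/2]$. For $v\le u$ put

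$$Y_v=Z_{t-v}-Z_t,\qquad\phi(v)=\sqrt{dv}+\epsilon dv/\sqrt t .$$

If $Z_t=y^*$ and $Y_v\ge\phi(v)$, the required inequality holds at $r=t-v$.

Divide $(0,u]$ into blocks $(0,1],(1,2],(2,4],\ldots,(u/2,u]$. On a block with right endpoint $v$ and $l$ signs, require that $Y$ rise by at least $6\phi(v)$ and never fall more than $\sqrt l$ below its starting value. Since $\phi(2v)\le2\phi(v)$, these requirements imply $Y_v\ge\phi(v)$ for all $v\le u$, and $Y_u\ge6\phi(u)$.

By Kolmogorov's maximal inequality, the second requirement has probability at least $\sigma^2$. By (A.7) and Harris's inequality, both hold with probability at least $c\exp(-C\epsilon^2dv/t)$. There are at most $1+\log_2t$ independent blocks, and their right endpoints sum to at most $t$. So all requirements hold with probability at least $e^{-C_1\epsilon^2d}$. By Hoeffding's inequality, we keep at least half of this probability if we also require $Y_u\le C_2\epsilon d\sqrt t$, where $C_2^2=C_1+1$.

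Condition on such a realization of the last $u$ steps. Since $6\phi(u)\ge\frac32\epsilon d\sqrt t$, the number $x=y^*+Y_u$ lies in $[0,C_2\epsilon d\sqrt t]$. By (A.7), $Z_{t-u}=x$, and hence $Z_t=y^*$, with probability at least $e^{-C_3\epsilon^2d}$.

Given this as well, each $Z_r$ with $r\le t-u$ is obtained by sampling without replacement and has nonnegative mean. The probability that some such $Z_r$ falls below $-\epsilon d\sqrt r/2$ is at most $te^{-\epsilon^2d/8}\le1/2$. Since $|w_r|\le\epsilon d\sqrt r/2$, the required inequality otherwise holds for all $r\le t-u$. $\square$

**Proof of Proposition 2.2:** Put $d=k+1-\eta\ge1$.

(a) Fix $t_0\ge0$, and let $E_t$ be the event that the society is split in periods $t_0+1,\ldots,t$. Call a value $g$ of $G_{t+1}$ *light* if $\min\{P^+(g),P^-(g)\}<e^{-(\lambda+2)nt}$. There are at most $4^{nt}$ values, and $P(g)\le e^{\lambda nt}P^\pm(g)$ by (F3). Light values therefore have total $P$-probability at most $e^{-t}$.

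Put $K=8(\lambda+2)n$ and take $\rho$ from Lemma 4.1. Conditioning on the actions of $B_1$ multiplies probabilities by at most $e^{h^+_{1,r}}$, so pointwise

$$f^+_{1,r+1}\le e^{h^+_{1,r}}\,\big(f^+_{1,r}*\mathrm{Bin}(d,\pi)\big).$$

Iterating, and bounding the largest binomial probability, we get

$$\max_xf^+_{1,r}(x)\le C_0M^{-1/2}\exp\Big(\sum_{v=r-M}^{r-1}h^+_{1,v}\Big),\tag{A.8}$$

where $C_0$ depends only on $\pi$. Let $M=\lceil(eC_0/\rho)^2\rceil$ and $t\ge4(t_0+M)$.

Suppose that $E_t$ occurs and $G_{t+1}$ is not light. By (A.3), at most $t/4$ periods $r\le t$ have $H_r>K$. So Lemma 4.1 applies in at least $t/2$ periods $r\in(t_0+M,t]$. For each of them, the sum in (A.8) is at least 1. Each term appears in at most $M$ such sums, and hence

$$\sum_{t_0<v\le t}h^+_{1,v}\ge\frac{t}{2M}.\tag{A.9}$$

Define $\tilde P$ by keeping all strategies, drawing the signals of $N_1$ as under $P^+$, and drawing those of $N_2$ as under $P$. For histories through period $t$ that lie in $E_t$, we have $P\le e^{\lambda nt_0}\tilde P$. By (F3), the conditional law of the actions of $B_1$ given $G_v$ is the same under $\tilde P$ and $P^+$. Therefore

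$$1\{\text{all of $B_1$ choose $x_1$ in periods }t_0+1,\ldots,t\}\,\exp\Big(\sum_{t_0<v\le t}h^+_{1,v}\Big)$$

is a $\tilde P$-supermartingale starting at 1. Markov's inequality and (A.9) give

$$P(E_t)\le e^{-t}+e^{\lambda nt_0}e^{-t/2M}.\tag{A.10}$$

Let $t\to\infty$ and take the union over $t_0$.

(b) With $\pi$ and the priors fixed, $M\le e^{C'k}$ for a constant $C'$. The upper bound follows from (A.10) with $t_0=0$ and any $C>C'$.

For the lower bound, take $\epsilon\le\min\{\sigma/4,\eta^{-1/2}\}$ so small that Lemma 4.3 applies and gives a probability of at least $e^{-\lambda\sigma d/2}$. Let $d$ be large and put $T_0=e^{\epsilon^2d/16}$. Over periods $1,\ldots,t$, let $S_{1,t}$ be the sum of the signals of $I_1$, let $S_{2,t}$ be minus the sum for $I_2$, and let $W_t$ be half the sum for $B$. Fix boundary signals with

$$|W_r-W_{r'}|\le\sqrt{d|r-r'|}\qquad(0\le r,r'\le T_0).\tag{A.11}$$

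Call arrays of interior signals *admissible through $t$* if $S_{1,r}\ge\psi_r-W_r$ and $S_{2,r}\ge\psi_r+W_r$ for all $r\le t$. We claim that, for $t\le T_0$, any such arrays make $B_1$ choose $x_1$ and $B_2$ choose $x_2$ through period $t+1$.

For $t=0$ this follows from the priors. Assume it for $t-1$, and take arrays admissible through $t$. Let $\mathcal C$ be the set of arrays of $I_2$ through $t-1$ that are consistent with $G_{t+1}$. By the induction hypothesis, $\mathcal C$ contains every admissible array. An array of $I_2$ has likelihood ratio $e^{-\lambda S_{2,t-1}}$, so Lemma 4.3, applied under $P^-$, yields

$$\log P^+(\mathcal C)\ge-\lambda(\psi_{t-1}+W_{t-1}+2+\sigma d/2).$$

For $i\in B_1$, (F3) gives $L_{i,t+1}=\lambda(S_{1,t}+2W_t)+\log[P^+(\mathcal C)/P^-(\mathcal C)]$. Thus

$$L_{i,t+1}/\lambda\ge(\psi_t-\psi_{t-1})+(W_t-W_{t-1})-2-\sigma d/2\ge\sigma d/4-\eta-2>0 .$$

The argument for $B_2$ is symmetric, and the claim follows.

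Under $P$, let $\zeta_{i,t}=+1$ for a success and $-1$ for a failure. These variables are independent with mean $\sigma$. While the society is split, $s_{i,t}=\zeta_{i,t}$ in $N_1$ and $s_{i,t}=-\zeta_{i,t}$ in $N_2$. Compute $S_1,S_2,W$ from these values. By Hoeffding's inequality, outside an event of probability at most

$$2T_0^2e^{-d/\eta}+2T_0e^{-\epsilon^2d/8}\to0,$$

(A.11) holds and $S_{j,r}\ge\sigma dr-\epsilon d\sqrt r/2$ for $j=1,2$ and all $r\le T_0$. The arrays are then admissible. If the split has lasted through $t\le T_0$, the claim shows that the boundaries keep their actions in period $t+1$. So do the interiors: (A.6) gives $L_{i,t+1}\ge\lambda(S_{1,t}-\eta t)>0$ for $i\in I_1$, and symmetrically for $I_2$. Hence $T>T_0$. $\square$

**Proof of Proposition 2.3:** Let $E^*$ denote expectation under the common prior, conditioned on the qualities being different. Let $\chi_t=1\{a_{i,t}\ne a_{j,t}\}$ and $\Delta_t=\sum_{r\le t}\chi_r$. Let $e_t$ be half the number of the agents $i,j$ who choose the inferior action in period $t$, and put

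$$\bar e_t=(1-\delta)\sum_{r\ge0}\delta^re_{t+r}.$$

Choices affect expected payoffs only when the qualities differ. So at every history of positive probability, each agent minimizes her discounted number of inferior choices under $E^*$.

From period $t+1$ onward, either agent could deviate as follows. If the two agreed in period $t$, she repeats that action forever. Otherwise she forever takes the action indicated by her own period-$t$ signal, which is inferior with probability $(1-\sigma)/2$. Let $g\ge0$ be any function of the two agents' actions through period $t$. Both know $g$, and $e_t=1/2$ when $\chi_t=1$. Averaging their optimality conditions gives

$$E^*[g\,\bar e_{t+1}]\le E^*\big[g\,(e_t-\tfrac\sigma2\chi_t)\big].\tag{A.12}$$

Put $z=(1-\delta\sigma)/(1-\sigma)$, $g=z^{\Delta_{t-1}}$ and $V_t=E^*[g\,\bar e_t]$. Since $\bar e_t=(1-\delta)e_t+\delta\bar e_{t+1}$, (A.12) yields

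$$V_t\ge E^*[g\,\bar e_{t+1}]+\tfrac12(1-\delta)\sigma E^*[g\chi_t].$$

Applying (A.12) with weight $g\chi_t$ yields

$$V_{t+1}=E^*[g\,\bar e_{t+1}]+(z-1)E^*[g\chi_t\bar e_{t+1}]\le E^*[g\,\bar e_{t+1}]+\tfrac12(z-1)(1-\sigma)E^*[g\chi_t].$$

As $(z-1)(1-\sigma)=(1-\delta)\sigma$, we get $V_{t+1}\le V_t\le V_1\le1$. Since $\bar e_t\ge(1-\delta)\chi_t/2$, it follows that $E^*[z^{\Delta_{t-1}}\chi_t]\le2/(1-\delta)$. Summing over periods gives $E^*[z^{\Delta_t}]=O(t)$, and hence $E^\pm[z^{\Delta_t}]=O(t)$.

Let $\Lambda^\pm_t$ be the likelihood ratio of $P^\pm$ against $P$ for the complete history through $t$. Then $\Lambda^\pm_tz^{\Delta_t}$ has $P$-expectation $O(t)$. By Markov's inequality and the Borel–Cantelli lemma, $P$-almost surely $\Lambda^\pm_tz^{\Delta_t}\le t^3$ for all large $t$.

Trials of $x_2$ enter only $\Lambda_t^+$, and trials of $x_1$ enter only $\Lambda_t^-$. With $\zeta$ the success signs defined above,

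$$\log\Lambda^+_t+\log\Lambda^-_t=-\lambda\sum_{l\in N}\sum_{r\le t}\zeta_{l,r}=-\lambda\sigma nt+o(t).$$

Therefore $2\Delta_t\log z\le\lambda\sigma nt+o(t)$. The stated bound follows from

$$\log z\ge-(1-\delta)\log(1-\sigma)\ge(1-\delta)\lambda/2 .$$

Summing the bound over the $n-1$ links of a spanning tree proves the assertion about unanimity.

Finally, let the network be a tree and agents be myopic. By (F3), given $i$'s information, the histories of the branches at her different neighbors are independent. Moreover, the conditional law of a neighbor $j$'s next action equals its law given only the past actions and signals of $i$ and $j$. That information is part of $j$'s, so (F2) applies. Hence (A.6) holds for every agent in any period in which all choose $x_1$, and symmetrically for $x_2$.

Unanimity thus lasts forever if no agent's subsequent failures ever outnumber her successes. This has conditional probability $(\sigma/\pi)^n$. Since unanimity occurs infinitely often, Lévy's law gives conformism. $\square$

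**Proof of Proposition 2.4:** Put $d=k+1-\eta$, and suppose that the society has been split through period $t$. For $i\in B_1$,

$$L_{i,t+1}=\lambda Y_t+\log\frac{R^+_t}{R^-_t},\qquad Y_t=\sum_{r\le t}\Big(\sum_{l\in N_1}\zeta_{l,r}-\sum_{l\in B_2}\zeta_{l,r}\Big).$$

Here $R^\pm_t$ is the probability under $P^\pm$ that the status of group 2 and the signals of $I_2$ are consistent with the observed boundary history. At most $dt$ signals are involved, so

$$L_{i,t+1}\ge\lambda(Y_t-dt).\tag{A.13}$$

Suppose also that the running sum of the signals of $B_2$ has never been positive. An inattentive group 2 shares all its information. It therefore keeps choosing $x_2$ as long as the running sum for $I_2$ is never positive either.

Round $dt$ up to an even integer $l$. The sequences of $l$ signs with nonpositive partial sums and total zero are counted by a Catalan number, which is at least $2^l/(l+1)^2$. Each has $P^+$-probability $(\gamma/2)^l$. Hence $R^+_t\ge\varepsilon\gamma^l/(l+1)^2$. Jensen's inequality gives $\gamma=E^+[e^{-\lambda s_{i,t}/2}]\ge e^{-\lambda\sigma/2}$, so for a constant $C$,

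$$L_{i,t+1}\ge\lambda(Y_t-\sigma dt/2)-C\log(t+1).\tag{A.14}$$

By the strong law, there is an $A$, independent of $M$, such that with positive probability

$$\Big|\sum_{r=M+1}^{M+v}\zeta_{l,r}-\sigma v\Big|\le A+\frac{\sigma v}{8n}\qquad\text{for all }l\in N,\ v\ge0 .$$

Intersect this event with the independent event that all trials in the first $M$ periods succeed. If $M\ge A$, every agent's running sum of $\zeta$ is then nonnegative forever.

For $t\le M$ we have $Y_t=dt$, and (A.13) gives $L_{i,t+1}\ge0$. For $t\ge M$ we have $Y_t\ge\frac78\sigma dt-nA$, and (A.14) gives $L_{i,t+1}\ge0$ once $M$ is large enough. Agents in $I_1$ still satisfy (A.6), so their ratios are nonnegative too. Since $\tau_i<0$ in $N_1$, the whole group chooses $x_1$ in period $t+1$.

The argument for $N_2$ is symmetric and uses the same event. By induction, the split lasts forever on this event. $\square$
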